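# Under Vanishing Measurement Noise, Finite POMDPs and Finite Delayed Sharing Teams Attain Exactly Their Fault-Tolerant Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding independent Gaussian noise to the measurements of a stochastic control problem makes an equivalent change of measure available. For weakly continuous models with a finite horizon, Hogeboom-Burr and Yüksel showed that the effect on the optimal cost vanishes with the noise. Under the average cost criterion this fails, because rare errors recur forever. What, then, is the limit of the optimal average cost as the noise vanishes? We answer this for finite state and action spaces, with no ergodicity or filter stability assumption, in three settings: one agent with arbitrary measurements, any number of agents who each measure the state, and any number of agents who share measurements and actions with a fixed delay. The limit is given by a noise-free formula. It is the least cost that can be guaranteed by finite blocks of control whose guarantee survives every combination of the agents' errors. For finite fully observed models it follows that deciding whether the noise is harmless is EXPTIME-complete with one agent, and that with two agents no algorithm approximates the limit. For compact, weakly continuous models with any information structure, we also show that the noise is harmless at some least favorable prior.

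## 1. Introduction

A change of measure that turns the measurements into an independent exogenous process is a basic tool in partially observed and decentralized control. In team theory it is Witsenhausen's static reduction [28]. Over an infinite horizon it underlies Borkar's treatment of average cost partially observed Markov decision processes (POMDPs) [3]. Later work on ergodic control and filter stability often assumes that the Radon–Nikodym derivative is strictly positive [4, 25]. Many models lack this property, the simplest being a fully observed Markov decision process (MDP).

Hogeboom-Burr and Yüksel [16] proposed adding a small independent Gaussian noise to the measurement of every agent. For finitely many decisions, a bounded continuous cost, convex action sets and weakly continuous kernels, they showed that the optimal cost converges to the original one as the noise vanishes [16, Theorem 3.4]. For the average cost, the corresponding statement is false already with three states (Example 2.1). We therefore ask: what is the limit of the optimal average cost, and when is it the original optimal cost?

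Our main result, Theorem 3.6, identifies the limit for every prior when the state and action spaces are finite. It covers all such POMDPs, all fully observed teams, and all teams with delayed sharing of measurements and actions [27, 19]. Nothing is assumed about the recurrence structure. In the limit, the agents may trust their measurements for a finite time. After that they must use blocks of control whose cost guarantee can be renewed whatever each agent has misread.

There are two complementary results. For compact, weakly continuous models with an arbitrary information structure, the limit equals the noise-free optimal cost at some prior that maximizes this cost (Theorem 3.3). For finite fully observed models, the noise-free problem is a linear program. With one agent the limit is still computable exactly, but deciding whether it equals the noise-free cost is EXPTIME-complete (Theorem 4.2). With two agents the limit cannot be approximated by any algorithm (Theorem 4.3).

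The main difficulty is the lower bound. With independent noises, the perturbed problem has a nonclassical information structure and no common information, even if the original problem is an MDP. Its policies may use unbounded memory, wait for very reliable readings, and take infinitely many risks of summable size. A finite, noise-free object has to be extracted from any such policy. For the upper bound under delayed sharing, the agents must correct their records of each other's actions forever, at a vanishing price.

Two lines of work are close to ours. The first studies the average cost under conditions that make it independent of the prior, such as contraction of the filter [9] or a Doeblin condition on beliefs [6]. Bounds for channel perturbations in this regime are given in [10]. By Theorem 3.3, a compact, weakly continuous model can lose from vanishing noise only outside this regime. The second line treats a fixed finite POMDP without ergodicity. There a uniform value exists [22, 26], finite memory is nearly optimal [7], and the value is uncomputable in general [18]; see [2] for the revealing subclass. These results concern one agent and finitely many signals, and they do not identify the limit studied here.

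We use several ideas from elsewhere. Passing to an invariant measure follows [26], and labelling states by their long-run cost is related to the super-supports of [7]. Our certificates resemble the self-generating sets of [1], with a product structure as in belief-free equilibria [12]. The code in Lemma 3.2 is a Toeplitz tree code [23, 24]. Theorem 3.3 is in the spirit of the maximin principle of [13].

## 2. The Average Cost Model and Its Perturbation

There are $N$ decision makers (DMs). The state $x_t\in\mathbb X$ has prior $\mu$. DM $i$ has the measurement $y^i_t=h^i(x_t)$, with values in $\mathbb Y^i:=h^i(\mathbb X)\subset\mathbb R^{k_i}$, and chooses $u^i_t\in\mathbb U^i$. Symbols without the superscript denote $N$-tuples. The next state has law $P(\cdot\mid x_t,u_t)$, and the stage cost is $c(x_t,u_t)\in[0,1]$. Random channels and delayed data fit this form after the state is enlarged.

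At noise level $\sigma\ge0$, DM $i$ receives
$$z^i_t=y^i_t+\sigma w^i_t ,$$
where the $w^i_t$ are standard Gaussian vectors, independent of each other and of the system noise. Under a policy $\gamma$, the action $u^i_t$ is a measurable function of $z^i_0,\dots,z^i_t$ and of an independent private random seed. Define
$$J^\sigma_T(\mu,\gamma)=\frac1T\,E\sum_{t=0}^{T-1}c(x_t,u_t),\qquad J^*_\sigma(\mu)=\inf_\gamma\limsup_{T\to\infty}J^\sigma_T(\mu,\gamma).$$
We write $x$ for the prior $\delta_x$. Each DM can add noise of its own, so $J^*_\sigma$ is nondecreasing in $\sigma$. Our subject is
$$J^*_{0+}(\mu):=\lim_{\sigma\downarrow0}J^*_\sigma(\mu)\ \ge\ J^*_0(\mu).$$

### 2.1. The change of measure and its long-run price

For $\sigma>0$, take a reference measure under which the $z_t$ are exogenous, independent and $N(0,\sigma^2I)$. The true law of the first $T$ stages has the strictly positive density
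$$\prod_{t<T}\exp\Big(\frac{\langle y_t,z_t\rangle}{\sigma^2}-\frac{|y_t|^2}{2\sigma^2}\Big).$$
When the sets $\mathbb Y^i$ are finite, absolute continuity holds even without noise. What the noise supplies is positivity. The next two examples show that this can have a lasting price.

**Example 2.1.** The state is either a fair bit, redrawn at each stage, or an absorbing state $\dagger$. The cost is $1$ at $\dagger$ and $0$ elsewhere. A single DM must repeat the current bit, and a mistake leads to $\dagger$. If the state is measured and starts as a bit, then $J^*_0=0$, while $J^*_\sigma=1$ for every $\sigma>0$.

**Example 2.2** (after Kaijser [17]). Let $s_0,s_1,\dots$ be independent fair signs and $s_{-1}=1$. Put $x_t=(s_{t-1},s_t)$, $y_t=s_{t-1}s_t$ and $c(x_t,u_t)=1_{\{u_t\ne s_t\}}$. Multiplying the measurements recovers $s_t$, so $J^*_0=0$. Corollary 3.7 gives $J^*_{0+}=1/2$, although the state forgets its initial value in two steps.

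## 3. The Vanishing Noise Limit

### 3.1. Assumptions and supporting results

Theorem 3.3 uses only A1. The main theorem uses A2 and A3.

- **(A1)** $\mathbb X$ and the $\mathbb U^i$ are compact metric spaces, $c$ and the $h^i$ are continuous, and $P$ is weakly continuous.
- **(A2)** $\mathbb X$ and the $\mathbb U^i$ are finite.
- **(A3)** One of the following holds.
  - (a) *Single agent:* $N=1$.
  - (b) *Full observation:* every $h^i$ is injective.
  - (c) *Delayed sharing:* there is $d\ge1$ such that, for every $i$ and along every possible trajectory, $u_t$ is a fixed function of $y^i_{t+d}$, and $y_t$ is a fixed function of $(y^i_t,y^i_{t+d})$.

Condition (c) holds when $y^i_t$ consists of a local reading together with all local readings and actions from time $t-d$. The shared data are then perturbed too, independently for each recipient. In cases (a) and (b) we put $d=1$. In all three cases, if $\sigma=0$ and the policy is deterministic, every DM knows at time $t+d$ all measurements and actions up to time $t$.

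The first lemma is the Lusin argument of [16], with the prior allowed to vary.

**Lemma 3.1.** *Assume A1. For every $T$, $\mu$ and $\delta>0$ there is a policy $\gamma$ with $J^0_T(\mu,\gamma)\le\inf_{\gamma'}J^0_T(\mu,\gamma')+\delta$ such that $(\mu',\sigma)\mapsto J^\sigma_T(\mu',\gamma)$ is continuous, where priors carry the weak topology.*

*Proof.* By fixing the seeds, choose a deterministic policy within $\delta/2$ of the infimum. By Lusin's theorem, its $NT$ decision functions are continuous on closed sets whose complements have total probability below $\delta/2$. View the restrictions as maps into the probability measures on $\mathbb U^i$. A continuous map from a closed subset of a metric space into a locally convex space has a continuous extension with values in the convex hull of its range [11, Theorem 4.1]. The extensions define a randomized policy $\gamma$.

At $(\mu,0)$ the two policies produce the same trajectory with probability at least $1-\delta/2$. Under $\gamma$, the law of the trajectory is a finite composition of kernels that are weakly continuous jointly with $\sigma$. This gives the continuity. ∎

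The second lemma provides a causal code with one check bit per data symbol, however large the data alphabet is.

**Lemma 3.2.** *For every $m\ge1$ there are $\alpha\in(0,1)$ and $g_0,g_1,\ldots\in\mathbb F_2^m$ with the following property. Encode a sequence $(\theta_k)$ in $\mathbb F_2^m$ by the pairs $(\theta_k,p_k)$, where $p_k=\sum_{j\le k}\langle g_{k-j},\theta_j\rangle$. If two sequences first differ at index $k$, then for every $l\ge1$ their encodings differ in at least $\alpha l$ of the positions $k,\dots,k+l-1$.*

*Proof.* By linearity and shift invariance, it suffices to count the nonzero pairs for one sequence with $\theta_0\neq0$. The claim is immediate for $l\le1/\alpha$.

Draw the $g_j$ independently and uniformly. For a fixed sequence with $\theta_0\ne0$, the bits $p_k$ are then independent and fair. A violation at length $l$ requires a set of $\lfloor\alpha l\rfloor$ positions outside which all pairs vanish. With $H$ the binary entropy, its probability is at most
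$$2^{H(\alpha)l}\,2^{m\alpha l}\,2^{-(1-\alpha)l}.$$
For small $\alpha$ this is at most $2^{-l/2}$, and the sum over $l>1/\alpha$ is less than $1$. ∎

### 3.2. A least favorable prior tolerates the noise

**Theorem 3.3.** *Assume A1. There is a prior $\mu^*$ such that*
$$J^*_{0+}(\mu^*)=J^*_0(\mu^*)=\max_\mu J^*_0(\mu)=\lim_{\sigma\downarrow0}\sup_\mu J^*_\sigma(\mu).$$
*In particular, if $J^*_0$ does not depend on the prior, then $J^*_\sigma\to J^*_0$ uniformly.*

*Proof.* Let $\bar J$ be the last expression. Since $J^*_0\le J^*_{0+}\le\bar J$, it suffices to find $\mu^*$ with $J^0_T(\mu^*,\gamma)\ge\bar J$ for all $T$ and $\gamma$.

Suppose there is none. By Lemma 3.1 and compactness of the set of priors, there are $\sigma,\delta>0$ and finitely many pairs $(T_j,\gamma_j)$ such that every prior satisfies $J^\sigma_{T_j}(\mu,\gamma_j)\le\bar J-\delta$ for some $j$.

Starting from any prior, run such a pair. Then discard all measurements, choose a pair for the unconditional law of the current state, and continue. These laws are deterministic, so the result is an admissible policy. It gives $J^*_\sigma(\mu)\le\bar J-\delta$ for every $\mu$, a contradiction. ∎

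### 3.3. The limit is the fault-tolerant cost

Assume A2 and A3 from now on. A *word* is a finite sequence of actions of one DM. A *joint word* $a=(a^1,\dots,a^N)$ consists of words of a common length $|a|$. We write $x\xrightarrow{a}x'$ if applying $a$ in open loop leads from $x$ to $x'$ with positive probability.

**Definition 3.4.** A *certificate* consists of a length $T\ge d$, nonempty sets $W^i\subset(\mathbb U^i)^T$, and a finite set $\mathcal V$ of functions $v:\mathbb X\to[0,1]$. All words of $W^i$ have the same last $d-1$ letters, and the following hold.

- **(F1)** For each $v\in\mathcal V$ there is a deterministic $T$-stage policy $\kappa_v$ with $J^0_T(x,\kappa_v)\le v(x)$ for all $x$, under which DM $i$ produces a word of $W^i$ from every sequence in $(\mathbb Y^i)^T$.
- **(F2)** For each $v\in\mathcal V$ and each $a\in W^1\times\dots\times W^N$ there is $v'=\varphi(v,a)\in\mathcal V$ such that $v'(x')\le v(x)$ whenever $x\xrightarrow{a}x'$.

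A function is *certified* if it belongs to some certificate; the constant $1$ is an example. A *plan* is a deterministic policy for the noise-free model, together with a bounded random time $\tau$ and a random certified function $v$. Every DM must be able to tell from its own measurements when $\tau$ occurs and, at that time, what $v$ is. The *fault-tolerant cost* is
$$\hat J(\mu)=\inf_{\text{plans}}E\,[v(x_\tau)].$$

Condition (F1) says that the guarantee $v$ is met in a block without errors. Condition (F2) says that it can be renewed after any combination of errors.

**Example 3.5.** Two DMs measure a fresh fair bit and the previous joint action. Each reports the bit. A hidden bit $g$, known at time $0$, flips whenever the reports are $(1,0)$. DM 1 also guesses $g$. The cost is $0$ if both reports and the guess are correct, and $1$ otherwise. The functions $1_{\{g\ne0\}}$ and $1_{\{g\neq1\}}$ form a certificate with $T=1$ and $W^i=\mathbb U^i$, so $\hat J=0$. Unlike in Example 2.2, the hidden bit is moved by the DMs, and their records of these moves can be corrected.

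Under A3(b), the single function
$$f=\min_{v\in\mathcal V}v \tag{3.1}$$
forms a certificate with the same sets $W^i$. Indeed, each DM reads a state $x$ from its first measurement and uses its component of $\kappa_v$, for a fixed $v$ with $v(x)=f(x)$. This gives (F1). If $x\xrightarrow{a}x'$, then $f(x')\le\varphi(v,a)(x')\le f(x)$, which is (F2).

**Theorem 3.6.** *Assume A2 and A3. Then $J^*_{0+}(\mu)=\hat J(\mu)$ for every prior $\mu$. Moreover, for every $\sigma>0$,*
$$\hat J(\mu)\le\liminf_{T\to\infty}\inf_\gamma J^\sigma_T(\mu,\gamma). \tag{3.2}$$

**Proof program.** Step 1 implements a plan under small noise and gives $J^*_{0+}\le\hat J$. The remaining steps prove (3.2), which implies the reverse inequality. In Step 2, the change of measure shows that the words a DM can produce do not depend on its true measurements. Step 3 assigns to each continuation policy a label, which will become a certified function. Step 4 passes to a stationary process and considers all ways of altering its past. Step 5 builds a certificate from a minimal set of labels, and Step 6 builds a plan that reaches it.

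*Proof.* **Step 1: Implementing a plan.** Each DM rounds $z^i_t$ to the nearest point of $\mathbb Y^i$. Call time $t$ *clean* if, for every $i$, $|\sigma w^i_t|$ is less than half the distance between any two distinct points of $\mathbb Y^i$. Times fail to be clean independently, with a probability $\epsilon$ that tends to $0$ with $\sigma$.

Fix a plan with $\tau\le n$ and let the DMs follow it. It uses finitely many certificates. With probability at least $1-(n+1)\epsilon$, the times $0,\dots,\tau$ are clean and the plan unfolds as it does without noise. So it suffices to start at a clean time $0$ with an agreed certified function $v_0$, and to achieve average cost at most $v_0(x_0)+o(1)$.

Divide time into blocks of length $T$. In every block DM $i$ will play a word of $W^i$. Let $a_j$ be the joint word played in block $j$, and put $v_{j+1}=\varphi(v_j,a_j)$. By (F2), whatever errors occur,
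$$v_j(x_{jT})\le v_0(x_0)\quad\text{for all } j,\ \text{almost surely}.$$
Condition on the measurement noise. By (F1), a block of clean times in which all DMs use $\kappa_{v_j}$ has expected average cost at most $v_0(x_0)$. In case (a) the DM knows $v_j$. In case (b) we may take $\mathcal V$ to be a singleton, by (3.1). In both cases the average cost is at most $v_0(x_0)+T\epsilon$.

In case (c), group the blocks into frames of $M$ work blocks followed by one check block. If $|W^i|=1$, the words of DM $i$ are known in advance. Otherwise, DM $i$ represents its $M$ work words in frame $k$ by a vector $\theta_k\in\mathbb F_2^m$. It computes the bit $p_k$ of Lemma 3.2, and signals it by playing one of two fixed words of $W^i$ in the check block.

Since the last $d-1$ letters are fixed, A3(c) displays the word of block $j$ to everyone during $(jT,(j+1)T]$. Call a frame $[s,s')$ clean if all times in $(s,s']$ are clean. Frames fail to be clean independently, each with probability at most $\eta=(M+1)T\epsilon$. For a clean frame, everyone reads $(\theta_k,p_k)$ correctly.

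At the start of each frame, every DM decodes the whole data sequence of every other DM by minimum Hamming distance. From this it computes an estimate $\tilde v$ of $v_j$, which it updates after each block from the displayed actions. If its data are inconsistent, it takes any $\tilde v\in\mathcal V$. In work blocks it uses $\kappa_{\tilde v}$.

Let $G_k$ be the event that frame $k$ is clean and that, for each $1\le l\le k$, fewer than $\alpha l/2$ of the preceding $l$ frames fail to be clean. It depends only on the measurement noise, and
$$\Pr(G_k^c)\le\eta+\sum_{l\ge1}\big(2\eta^{\alpha/2}\big)^l .$$
On $G_k$, consider a false data sequence that first departs from the truth $l$ frames back. By Lemma 3.2, its encoding disagrees with the readings in more than $\alpha l/2$ of those frames. The true encoding disagrees in fewer, and earlier frames contribute equally to both. Hence all decodings are correct, and every work block of frame $k$ uses $\kappa_{v_j}$ without errors.

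The average cost is therefore at most $v_0(x_0)+1/(M+1)+\sup_k\Pr(G_k^c)$. Letting $\sigma\to0$ and then $M\to\infty$ gives $J^*_{0+}\le\hat J$.

**Step 2: Rules and their trees.** Fix $\sigma>0$. For a policy, a word $a^i$ and a sequence $y^i\in(\mathbb Y^i)^{|a^i|}$, let $\beta^i(a^i\mid y^i)$ be the probability that DM $i$ produces $a^i$ when fed the noisy version of $y^i$. Let $\mathcal B$ be the closure of the set of tuples $\beta=(\beta^1,\dots,\beta^N)$ so obtained, under pointwise convergence. It is compact and metrizable. We call its elements *rules*.

A rule is a privately randomized policy for the noise-free model. A rule obtained from a perturbed policy generates the same law of states and actions as that policy. Write $\mathsf P^\beta_x$ for this law from the initial state $x$, and put $\beta(a\mid y)=\prod_i\beta^i(a^i\mid y^i)$.

If $\beta(a\mid y)>0$, define the continuation $\beta[a,y]$ by
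$$\beta[a,y]^i(b\mid\tilde y)=\frac{\beta^i(a^ib\mid y^i\tilde y)}{\beta^i(a^i\mid y^i)} .$$
If $\beta$ comes from a policy, so does its continuation: each DM draws its earlier noise and its seed from their conditional law. By continuity, $\mathcal B$ is closed under continuation.

Fix $x$ and a joint word $a$ of length $n$. For an event $A$, put $q_y(A)=\beta(a\mid y)\,\mathsf P^{\beta[a,y]}_x(A)$, read as $0$ if $\beta(a\mid y)=0$. We claim that, for all measurement sequences $y,y'$ of length $n$,
$$q_y(A)^2\le e^{|y-y'|^2/\sigma^2}\,q_{y'}(A). \tag{3.3}$$
If $\beta$ comes from a policy, then $q_y(A)=\int f\,dN(y,\sigma^2I)$, where $f\in[0,1]$ is a function of the first $n$ noisy measurements and does not depend on $y$. The Cauchy–Schwarz inequality gives (3.3). For cylinder events both sides are continuous in $\beta$, so (3.3) holds on $\mathcal B$. It extends to all events by approximation in the measure $q_y+q_{y'}$.

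It follows that the set $L^i(\beta)$ of words with $\beta^i(a^i\mid y^i)>0$ does not depend on $y^i$. It also follows that the null sets of $\mathsf P^{\beta[a,y]}_x$ do not depend on $y$.

The set $L^i(\beta)$ is a *tree*: it is closed under prefixes, and each of its words has an extension in it. For a tuple of trees $L$, write $a\in L$ if $a^i\in L^i$ for all $i$. Let $L/a$ be the tuple of subtrees $\{b:a^ib\in L^i\}$. Thus $L(\beta[a,y])=L(\beta)/a$.

A *cell* of depth $k$ is the set of tuples of trees that agree with a given tuple on words of length at most $k$. There are countably many cells, and each is a product $O=O^1\times\dots\times O^N$. Write
$$L\Rightarrow_nO\quad\text{if } L/a\in O\text{ for some } a\in L\text{ with }|a|=n .$$
This condition can be checked separately for each DM.

**Step 3: Labels.** Fix $\delta>0$ with $1/\delta$ an integer. Consider an action sequence whose prefixes $u_{<t}$ all lie in $L$. Call it *steerable for $L$* if, for every cell $O$, the upper density of
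$$\{t\ge n:\ L\Rightarrow_tO\ \text{ but }\ L/u_{<t-n}\not\Rightarrow_nO\}$$
tends to $0$ as $n\to\infty$. Roughly, a target that could have been reached from the start can usually still be reached at short notice.

Let $C=\limsup_T\frac1T\sum_{t<T}c(x_t,u_t)$. Put $C_L=C$ if the actions are steerable for $L$, and $C_L=1$ otherwise. The *label* of a rule $\beta$ is the function
$$\lambda_\beta(x)=\min\{r\in\delta\mathbb Z:\ C_{L(\beta)}\le r\quad\mathsf P^\beta_x\text{-a.s.}\}.$$
There are finitely many possible labels. The maps $\beta\mapsto L(\beta)$ and $\beta\mapsto\mathsf P^\beta_x$ are Borel, and hence so is $\beta\mapsto\lambda_\beta$.

By Step 2, the label of $\beta[a,y]$ does not depend on $y$. Denote it by $\lambda_{\beta,a}$. Then
$$\lambda_{\beta,a}(x')\le\lambda_\beta(x)\qquad\text{if } a\in L(\beta)\text{ and } x\xrightarrow{a}x'. \tag{3.4}$$
To see this, take a state path from $x$ to $x'$ that is possible under $a$, and let $y$ be its first $|a|$ measurements. This path, together with the actions $a$, has positive $\mathsf P^\beta_x$-probability. Given it, the remaining trajectory has law $\mathsf P^{\beta[a,y]}_{x'}$. Deleting the initial segment does not change $C$. It also preserves steerability, because $L/a\Rightarrow_tO$ implies $L\Rightarrow_{t+|a|}O$. This proves (3.4).

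**Step 4: A stationary process and its alternative pasts.** Under a rule $\beta$, put $\beta_t=\beta[u_{<t},y_{<t}]$. Then $\xi_t=(\beta_t,x_t)$ is a Markov chain on $\mathcal B\times\mathbb X$. It is Feller: there are finitely many transitions, their probabilities are continuous, and each continuation is continuous where its probability is positive.

Let $\rho$ be the right side of (3.2). Choose horizons $T_k\to\infty$ and policies whose $T_k$-stage costs from $\mu$ tend to $\rho$. Let $\nu_k=T_k^{-1}\sum_{t<T_k}\operatorname{Law}(\xi_t)$ under the $k$th policy. Along a subsequence, $\nu_k$ converges weakly to a measure $\nu$. It is invariant, because one step of the chain moves $\nu_k$ by at most $2/T_k$ in total variation. The expected stage cost is continuous in $\xi$, so it equals $\rho$ under $\nu$.

Take a stationary version $(\xi_t,u_t)_{t\in\mathbb Z}$ with marginal $\nu$. Let $\mathcal F_t$ be its past up to and including $\xi_t$, and put $L_t=L(\beta_t)$. Define
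$$D_t=\bigcup_{s\le t}\big\{(L_s/a,\ \lambda_{\beta_s,a}):\ a\in L_s,\ |a|=t-s\big\},$$
and let $\mathcal L_t$ be the set of first coordinates in $D_t$. The sets in the union increase as $s$ decreases, since $a$ may begin with the actions actually played. This has three consequences.

- **(D1)** $D_t$ is determined by $\mathcal F_s$, for every $s$.
- **(D2)** $\mathcal L_t$ is a product over the DMs, being an increasing union of products.
- **(D3)** If $(L,v)\in D_t$ and $a\in L$, there is $(L/a,v')\in D_{t+|a|}$ with $v'(x')\le v(x)$ whenever $x\xrightarrow{a}x'$. This is (3.4).

For a cell $O$, the events $A^n_t=\{L_{t-n}\Rightarrow_nO\}$ increase with $n$ to $A_t=\{\mathcal L_t\cap O\ne\emptyset\}$. By Birkhoff's theorem, the times $t\ge0$ at which $A_t\setminus A^n_t$ occurs have a density. This density decreases in $n$ and has expectation $\Pr(A_0\setminus A^n_0)$. Hence
$$\lim_{n\to\infty}\operatorname{density}\{t\ge0:\ A_t\setminus A^n_t\text{ occurs}\}=0\quad\text{a.s.} \tag{3.5}$$

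Since $L_0\Rightarrow_tO$ implies $A_t$, the actions $(u_t)_{t\ge0}$ are almost surely steerable for $L_0$. Next, $E[C\mid\mathcal F_t]$ is a fixed function of $\xi_t$. This martingale has constant second moment, so it is constant in $t$ and equals its limit $C$. Thus $C_{L_0}=C$ is almost surely a function of $\xi_0$. As $EC=\rho$, we obtain
$$\int\lambda_\beta(x)\,d\nu\le\rho+\delta. \tag{3.6}$$

Put $\mathcal V_t(O)=\{v:(L,v)\in D_t\text{ for some }L\in O\}$. The following hold almost surely, for all cells $O$.

- **(P1)** The set $\{t\ge0:\mathcal V_t(O)=\mathcal V_0(O)\}$ has positive density.
- **(P2)** For every $s$ and every $L\in\mathcal L_s$, the set of $t\ge s$ with $\mathcal V_t(O)\ne\emptyset$ and $L\not\Rightarrow_{t-s}O$ has density zero.

Property (P1) is Birkhoff's theorem for a stationary process with finitely many values. For $L=L_s$, property (P2) follows from (3.5), because $A^n_t$ implies $L_s\Rightarrow_{t-s}O$ once $t-n\ge s$.

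A general element of $\mathcal L_s$ has the form $L_{s'}/a$, with $a\in L_{s'}$ and $|a|=s-s'$. By (D1), the event that $a\in L_{s'}$ and (P2) fails for $L_{s'}/a$ belongs to $\mathcal F_{s'}$. On this event, the word $a$ is actually played with positive conditional probability, and then (P2) fails for $L_s$ itself. So the event is null. There are countably many choices of $s'$, $a$ and $O$, which proves (P2).

**Step 5: Extracting a certificate.** Fix an outcome satisfying (P1) and (P2). Among the cells that meet $\mathcal L_0$, choose $O$ such that $\mathcal V:=\mathcal V_0(O)$ is minimal under inclusion. Then
$$\mathcal V_0(O')=\mathcal V\quad\text{for every cell } O'\subset O\text{ that meets }\mathcal L_0. \tag{3.7}$$
For each $v\in\mathcal V$, choose a rule $\beta_{(v)}$ with label $v$ whose tuple of trees $L_{(v)}$ lies in $\mathcal L_0\cap O$.

Let $\mathcal R$ be the set of $T\ge d$ such that:

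- $\mathcal V_T(O)=\mathcal V$;
- $L_{(v)}\Rightarrow_TO$ for all $v\in\mathcal V$;
- $L_0/b\Rightarrow_{T-d}O$ for all $b\in L_0$ of length $d$.

By (P1) and (P2), $\mathcal R$ has positive density. For $T\in\mathcal R$, put
$$W^i_{T,v}=\{a^i\in L^i_{(v)}:\ |a^i|=T,\ L^i_{(v)}/a^i\in O^i\},\qquad W^i_T=\bigcup_{v\in\mathcal V}W^i_{T,v}.$$
These sets are nonempty.

We first verify (F2) for $\mathcal V$ and the sets $W^i_T$. Let $v\in\mathcal V$ and $a^i\in W^i_{T,v_i}$ for each $i$, where the $v_i$ may differ. By (D2), the mixed tuple $L=(L^1_{(v_1)},\dots,L^N_{(v_N)})$ lies in $\mathcal L_0\cap O$. Let $O'$ be the cell containing $L$ whose depth exceeds that of $O$ by $T$. By (3.7), there is $(L',v)\in D_0$ with $L'\in O'$. The choice of depth gives $a\in L'$ and $L'/a\in O$. Now (D3) supplies the required $v'$, and $v'\in\mathcal V_T(O)=\mathcal V$.

We turn to (F1). By drawing all its randomizations in advance, write $\beta_{(v)}$ as a mixture of deterministic policies whose words lie in $L_{(v)}$ for every measurement sequence. By Fubini's theorem, one of them, $\gamma_v$, has the following property. From every $x$ with $v(x)<1$, its actions are almost surely steerable for $L_{(v)}$, and $C\le v(x)$ almost surely. For these $x$, Fatou's lemma gives $\limsup_TJ^0_T(x,\gamma_v)\le v(x)$.

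For $T\in\mathcal R$, define $\kappa_v$ as follows. DM $i$ follows $\gamma_v$ as long as its word remains a prefix of a word in $W^i_{T,v}$. If the next prescribed action would violate this, it completes its word within $W^i_{T,v}$ instead. If the trajectory of $\gamma_v$ satisfies $L_{(v)}/u_{<T-n}\Rightarrow_nO$, no DM deviates in the first $T-n$ stages.

Let $e_n(T)$ be the probability that this condition fails, summed over all pairs $(v,x)$ with $v(x)<1$. For these pairs,
$$J^0_T(x,\kappa_v)\le J^0_T(x,\gamma_v)+n/T+e_n(T).$$
Steerability, Fatou's lemma and dominated convergence give
$$\lim_{n\to\infty}\limsup_{S\to\infty}\frac1S\sum_{T\in\mathcal R,\ n\le T\le S}e_n(T)=0 .$$
Since $\mathcal R$ has positive density, for some $n$ there are infinitely many $T\in\mathcal R$ with $e_n(T)<\delta$. For all large such $T$ we have $J^0_T(x,\kappa_v)\le v(x)+2\delta$. This is trivially true also when $v(x)=1$.

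Fix $T_0\in\mathcal R$ and one joint word in $\prod_iW^i_{T_0}$. Take $T\ge T_0/\delta$ as above, and append this word to all the words and policies just constructed. The last $d-1$ letters are now fixed, and (F2) is preserved by composition. Hence the functions $\min(1,v+3\delta)$, $v\in\mathcal V$, form a certificate.

Call a rule $\beta$ *good* if the following holds for some $n\ge2d$. Each DM can extend every word of length $d$ in $L^i(\beta)$ to a word of length $n$, in such a way that every resulting joint word $a$ has a certified function $v_a$ with
$$v_a(x')\le\lambda_\beta(x)+3\delta\qquad\text{whenever } x\xrightarrow{a}x'. \tag{3.8}$$
The rule $\beta_0$ is good. Take $n\in\mathcal R$ with $n\ge2d$. By the third condition in the definition of $\mathcal R$, each DM can extend its word so that its subtree lies in $O^i$. Then $\lambda_{\beta_0,a}\in\mathcal V_n(O)=\mathcal V$, and (3.4) gives (3.8). Thus $\beta_0$ is almost surely good.

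**Step 6: Reaching the certificate from $\mu$.** Let $j(\beta)=(\lambda_\beta,B(\beta))$, where $B(\beta)$ is the set of joint words of length $d$ in $L(\beta)$. This Borel map has finitely many values. For each value $j=(\lambda_j,B_j)$ of positive $\nu$-probability, choose a good rule with that value, and let $n_j$ be its extension length. The function
$$f_j(\beta,x)=\lambda_j(x)+\mathsf P^\beta_x(u_{<d}\notin B_j)$$
is continuous with values in $[0,2]$, and $f_{j(\beta)}(\beta,x)=\lambda_\beta(x)$ for $\nu$-almost every $(\beta,x)$.

In a metric space, Borel sets can be approximated in measure by sets with null boundary. So there is a map $j'$ from $\mathcal B$ to the chosen values that is $\nu$-almost everywhere continuous and agrees with $j$ outside a set of measure $\delta$. By (3.6),
$$\int f_{j'(\beta)}(\beta,x)\,d\nu\le\rho+3\delta.$$
Since $\nu_k\to\nu$, there are one of the original policies and a time $t$ such that, starting from $\mu$,
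$$E\,f_{j'(\beta_t)}(\beta_t,x_t)\le\rho+4\delta .$$

In the noise-free model, run the rule of this policy for the first $t+d$ stages, and put $j=j'(\beta_t)$. Each DM then extends its last $d$ actions as prescribed for the good rule attached to $j$. It acts arbitrarily if no extension is prescribed. Stop at $\tau=t+n_j$. If $(u_t,\dots,u_{t+d-1})\in B_j$, select the function $v_a$ of (3.8), and otherwise select the constant $1$. Then $E[v(x_\tau)]\le\rho+7\delta$.

Fix the randomizations at values that preserve this bound. The policy is now deterministic. By A3, every DM knows $(y_{<t},u_{<t})$ at time $t+d$, and hence knows $j$ and $\tau$. At time $\tau\ge t+2d$, every DM knows $u_t,\dots,u_{t+d-1}$, and hence knows $v$. So this is a plan, and $\hat J(\mu)\le\rho+7\delta$. Letting $\delta\to0$ proves (3.2). ∎

For ergodic models the formula reduces to the least favorable prior.

**Corollary 3.7.** *Assume A2 and A3. Suppose that the total variation distance between the laws of the state reached from any two initial states under a joint word $a$ tends to $0$ as $|a|\to\infty$, uniformly in $a$. Then $J^*_{0+}(\mu)=\max_{\mu'}J^*_0(\mu')$ for every $\mu$.*

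*Proof.* Let $v$ be certified and let $x$ be any state. Play a fixed joint word of the certificate $k$ times, and let $v_k$ be the function given by (F2). Starting from $x$, we have $v_k(x_{kT})\le v(x)$ almost surely. Starting from $\mu$, therefore, $E\,v_k(x_{kT})\le v(x)+o(1)$. Hence $\hat J(\mu)=\inf_{v,x}v(x)$, which does not depend on $\mu$. Apply Theorems 3.3 and 3.6. ∎

## 4. Fully Observed Problems

Throughout this section we assume A2 and A3(b). Say that a deterministic $T$-stage policy $\kappa$ *preserves* a nonempty set $U\subset\mathbb X$ if its joint word leads from $U$ only into $U$, whichever measurement sequences are fed to the individual DMs. Put
$$g(U)=\inf_{T,\ \kappa\text{ preserving }U}\ \max_{x\in U}J^0_T(x,\kappa),\qquad \Phi(x)=\min_{U\ni x}g(U),$$
with $\inf\emptyset=\infty$. Repeating such a policy from a state of $U$ has long-run average cost at most $\max_{x\in U}J^0_T(x,\kappa)$.

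**Corollary 4.1.** *Under A2 and A3(b), $J^*_{0+}(\mu)=\sum_x\mu(x)\psi(x)$, where $\psi$ is the largest function satisfying*
$$\psi(x)\le\Phi(x),\qquad \psi(x)\le\sum_{x'}P(x'\mid x,u)\psi(x')\quad\text{for all } x,u .$$

*Proof.* By (3.1), only certificates with a single function $f$ are needed. The policy of such a certificate preserves $\{f\le f(x)\}$, so $\Phi(x)\le f(x)$. Conversely, if $\kappa$ preserves $U$, the function equal to $\max_UJ^0_T(\cdot,\kappa)$ on $U$ and to $1$ elsewhere is certified.

Thus $\hat J$ is the value of a controlled optimal stopping problem with terminal cost $\Phi$. Its finite horizon values decrease to a solution of the inequalities, and they dominate every solution. ∎

In the next two theorems the data are rational and given by explicit tables.

**Theorem 4.2.** *For finite fully observed models with one DM, $J^*_{0+}(\mu)$ is rational and computable in exponential time. Deciding whether $J^*_{0+}(\mu)=J^*_0(\mu)$ is EXPTIME-complete.*

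*Proof.* **Step 1: The algorithm.** A finite MDP has a stationary deterministic policy that is average cost optimal from every state, and its optimal costs are computable in polynomial time by linear programming [20, Chapter 9]. This gives $J^*_0$. Corollary 4.1 is also a linear program, so it suffices to compute each $g(U)$.

Write $S\cdot a$ for the set of states reachable from $S$ under $a$. Let $\mathcal S$ be the family of nonempty sets $S$ with $S\cdot a\subset U$ for some nonempty word $a$. It is found by a search in the graph of subsets. If $U\notin\mathcal S$, then $g(U)=\infty$.

Otherwise, form the MDP with states $(x,S)$, where $x\in S\in\mathcal S$. An action $u$ is allowed if $S\cdot u\in\mathcal S$. It moves $x$ by $P$ and $S$ to $S\cdot u$, at cost $c(x,u)$. Every state has an allowed action, since all nonempty subsets of $U$ belong to $\mathcal S$. Let $\rho(x,S)$ be the optimal average cost. We claim that
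$$g(U)=\max_{x\in U}\rho(x,U).$$

Repeating a policy that preserves $U$ uses only allowed actions, which gives "$\ge$".

For the converse, the lengths of the nonempty words with $U\cdot a\subset U$ are closed under addition. They therefore include all large multiples of their greatest common divisor. Run an optimal stationary policy for $n$ stages, starting with $S=U$, and use any allowed action if the measurement lies outside $S$. Complete the word to one that maps $U$ into $U$, and pad it to a common length $n+O(1)$. This policy preserves $U$, and its cost from $x$ tends to $\rho(x,U)$. The claim follows. There are exponentially many sets $U$, each with an MDP of exponential size.

**Step 2: Hardness.** Acceptance by alternating Turing machines in polynomial space is EXPTIME-complete [5]. Take a machine with $n$ tape cells and two moves for each control state and symbol, which halts within $B$ steps on every branch from its input. As in [21], we check the computation at a single cell.

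The states are an absorbing state $\dagger$ and the tuples $(q,p,j,s,b)$. Here $q$ is the control state, $p$ the head position, $j$ a marked cell and $s$ its content. The symbol $b\in\{0,1,\#\}$ is redrawn uniformly at each stage. A *restart* sets $q$ and $p$ to their initial values, draws $j$ uniformly, and sets $s$ to the initial content of cell $j$. The prior is a restart.

An action is either a *bet* $b'$, or a triple $(b',e,s')$ consisting of a report $b'$, a bit $e$ and a claimed tape symbol $s'$. The cost is $1$ at $\dagger$ or if $b'\ne b$, and $0$ otherwise. The transitions are as follows.

- A correct bet leaves $(q,p,j,s)$ unchanged. An incorrect bet leads to $\dagger$.
- A triple with $b'=\#$ causes a restart.
- Any other triple leaves $(q,p,j,s)$ unchanged if $q$ accepts, and leads to $\dagger$ if $q$ rejects.
- In the remaining case, the triple leads to $\dagger$ if $p=j$ and $s'\ne s$. Otherwise the machine makes a move for $(q,s')$, updating $s$ if $p=j$. The move is selected by $b'$ if $q$ is universal, and by $e$ if $q$ is existential. The head stays in place if it would leave the tape.

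Betting correctly gives $J^*_0=0$.

Suppose the machine accepts. The DM reports its rounded reading of $b$, tracks the configuration determined by its own actions, makes true claims, and follows a winning existential strategy. It never reaches $\dagger$ and pays only for reading errors. Hence $J^*_{0+}=0$.

Suppose the machine rejects. If $\dagger\in U$, then $g(U)\geq1$. Otherwise, let $\kappa$ preserve $U$, and repeat it without noise from some $x\in U$. No action sequence that occurs can lead from $x$ to $\dagger$ along any state path. So there is no bet after time $0$. Also, every claim used after a restart is true, since the first false claim would be fatal on the path that marked that cell.

Split time into windows of $B+2$ stages. In each window, with conditional probability at least $3^{-B-2}$, the symbols are $\#$ followed by $B+1$ bits that obey a winning universal strategy. Truthful reports would then lead to $\dagger$, so some report is false. Hence $g(U)\ge3^{-B-2}/(B+2)$ for all $U$, and $J^*_{0+}>0$. ∎

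With two DMs, a requirement to agree can make the measurements unusable, as in the coordinated attack problem [15]. We combine this with a restart construction of the kind used in [18].

A probabilistic automaton $\mathcal A$ has a finite state set $Q$, an initial state, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet $\Sigma$. Its value $\operatorname{val}(\mathcal A)$ is the supremum over words of the acceptance probability. It is undecidable whether the value is $1$ [14]. For each fixed $\eta\in(0,1/2)$, no algorithm distinguishes value at most $\eta$ from value greater than $1-\eta$ [8, 18].

**Theorem 4.3.** *From every probabilistic automaton $\mathcal A$ with positive value one can construct a finite fully observed model with two DMs, and a prior, such that*
$$J^*_0=0,\qquad J^*_{0+}=1-\operatorname{val}(\mathcal A).$$
*Consequently, for finite fully observed models with two DMs, the equality $J^*_{0+}=J^*_0$ is undecidable, and no algorithm computes $J^*_{0+}$ within any fixed error smaller than $1/2$.*

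*Proof.* The states are an absorbing state $\dagger$ and the pairs $(q,b)$, where $q\in Q\cup\{\mathrm{on},\mathrm{off}\}$ and $b$ is a fair bit redrawn at each stage. The cost is $0$ when $q=\mathrm{on}$, and $1$ otherwise. Take any prior that gives no mass to $\dagger$.

Each DM chooses a letter of $\Sigma\cup\{\#,\ast\}$, and DM 1 also chooses a bit $b'$. Different letters lead to $\dagger$. A common letter acts as follows.

- The letter $\#$ sends $q$ to the initial state of $\mathcal A$.
- A letter of $\Sigma$ moves $q\in Q$ as in $\mathcal A$, and sends on and off to off.
- The letter $\ast$ leads to on if $b'=b$ and $q$ is either accepting or on. Otherwise it leads to off.

Without noise, the DMs repeat $\#a\ast$ for a word $a$ with positive acceptance probability until they see on, and then they stay there. So $J^*_0=0$.

For any word $a$ over $\Sigma$, the policy that plays $\#a\ast^k$ and reports the measured bit preserves $\mathbb X\setminus\{\dagger\}$. Letting $k\to\infty$ and optimizing over $a$ gives $\Phi\le1-\operatorname{val}(\mathcal A)$ away from $\dagger$.

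Conversely, let $\kappa$ preserve a set $U$ with $\dagger\notin U$. Every letter sequence that DM 1 can produce must equal every letter sequence that DM 2 can produce. Both therefore play one fixed sequence. Repeat $\kappa$ from a state of $U$, and distinguish three cases.

- The sequence contains $\#$. After its first occurrence, being on requires acceptance of the fixed word between the latest $\#$ and the following $\ast$. This has probability at most $\operatorname{val}(\mathcal A)$.
- It contains $\ast$ but not $\#$. In the second repetition the true bit may differ from the reported one, so $U$ contains an off state. The cost from that state is $1$.
- It contains neither. Then the state is never on after the first stage.

In each case $\max_UJ^0_T(\cdot,\kappa)\ge1-\operatorname{val}(\mathcal A)$. Corollary 4.1 now gives the formula. Positivity of the value is decided by graph reachability, so the undecidability statements follow from the cited results. ∎

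## 5. Discussion and Conclusion

We have identified the vanishing noise limit of the optimal average cost for finite POMDPs, finite fully observed teams and finite delayed sharing teams. In these classes, the perturbation of [16] is asymptotically harmless exactly when $\hat J=J^*_0$. The limit does not depend on the noise being Gaussian. Inequality (3.3) was used only to make $q_y(A)$ small whenever $q_{y'}(A)$ is small, uniformly over policies. This holds for every noise density that is positive everywhere, and Step 1 needs only that the rounding error probability vanish.

Three questions remain. First, we do not identify the limit at every prior for teams outside A3. The proof uses the sharing of measurements to agree on a certificate and, when the state is hidden, the sharing of actions to renew it. Second, for infinite state spaces we identify the limit only at a least favorable prior, since the proof of Theorem 3.6 relies on having finitely many labels. Third, we give no rate of convergence in terms of the model data.
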